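# Penalty variable sample size method for equality constraints with integrable noise under an error bound: one candidate for each rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We study problems with $n$ variables and $m$ equality constraints given as expectations of smooth random functions. These functions and their Jacobians are only assumed to be locally dominated by integrable functions. In this setting, Krklec Jerinkić and Rožnjik obtained a Karush-Kuhn-Tucker (KKT) accumulation point for the bounded iterates of a variable sample size penalty method under the linear independence constraint qualification. We replace linear independence by a local error bound and add no moment assumption. The method is supplemented by a sweep that lowers the penalty parameter and returns one candidate for each possible rank of the Jacobian, hence at most $\min\{m,n\}+1$ candidates. Suppose that the sample size tends to infinity, the iterates are bounded, and those accumulation points which are stationary for the infeasibility are feasible and satisfy the error bound. Then, almost surely, one candidate at every late stage has a bounded multiplier and a KKT residual of the order of the unknown sampling error plus the reciprocal of the penalty parameter. If the rank is known, a single sequence suffices. The number of candidates is optimal: no method with a shorter list converges for all integrable distributions, even with linear constraints and a strongly convex quadratic objective.

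**Keywords** stochastic optimization · equality constraints · variable sample size · quadratic penalty method · error bound · rank deficiency

## 1 Introduction

The subject of this paper is the problem

$$\min_x f(x)\quad\text{subject to}\quad h(x):=E[H(x,\xi)]=0, \tag{1}$$

where $x\in\mathbb R^n$, $\xi$ is a random vector and $H$ takes values in $\mathbb R^m$. The distribution of $\xi$ is accessible only through a sample $\xi_1,\xi_2,\ldots$. We write $\nabla H$ and $\nabla h$ for the $m\times n$ Jacobians, and $\|\cdot\|$ for the Euclidean and spectral norms. Two assumptions are used throughout.

**Assumption 1** *The function $f$ and all the functions $H(\cdot,\xi)$ are continuously differentiable, and $H(x,\cdot)$ is measurable for every $x$.*

**Assumption 2** *On each compact set, $\|H\|$ and $\|\nabla H\|$ are dominated by an integrable function of $\xi$. Each $\xi_i$ is distributed as $\xi$, and the sample is i.i.d. or, more generally, stationary and ergodic.*

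Variable sample size penalty methods [12,14] work with the functions

$$h_N(x)=\frac1N\sum_{i=1}^N H(x,\xi_i),\qquad \theta_N(x)=\|h_N(x)\|^2,\qquad \phi_N(x;\mu)=f(x)+\mu\theta_N(x), \tag{2}$$

and adjust $N$ and $\mu$ during the computation. Let $\theta=\|h\|^2$. Our starting point is the main result of Krklec Jerinkić and Rožnjik [14, Theorem 3], proved under Assumptions 1–2 for an i.i.d. sample and $f$ bounded from below. If the iterates of their method are bounded, then almost surely (a.s.) some accumulation point is stationary for $\theta$. That point is a KKT point of (1) if it satisfies the linear independence constraint qualification (LICQ).

We replace LICQ by the following condition. Let $F=\{x:h(x)=0\}$. We call $\bar x$ an *EB point* if $\bar x\in F$ and there is $\kappa>0$ such that the error bound

$$\operatorname{dist}(x,F)\le\kappa\|h(x)\| \tag{3}$$

holds near $\bar x$. A stationary point of $\theta$ that satisfies LICQ is an EB point. So is any feasible point near which $\nabla h$ has constant rank. In particular, redundant constraints and $m>n$ are allowed. For deterministic problems, (3) is known to be the weakest constraint qualification that keeps the multipliers of a safeguarded augmented Lagrangian method bounded [2].

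The difficulty is that sampling can destroy redundancy, and a large penalty parameter then enforces constraints that consist of pure noise. One would like to keep $\mu$ below the reciprocal of the sampling error, but Assumption 2 provides no rate for that error.

The later results known to us rely on full rank or on quantitative information about the noise. The penalty method in [11] treats deterministic constraints under LICQ. The methods in [6,18] treat expectation constraints, with second moments and with singular values bounded away from zero. Fang et al. [9] allow moments of any order in $(1,2]$ and prove almost sure convergence of liminf type under a full rank assumption. The penalty methods in [1,7] use a condition of the type $\|\nabla^Th\,h\|\ge\nu\|h\|$, which permits rank deficiency and implies (3), see [2]. They need mean square assumptions and give guarantees in expectation. The method in [5] allows rank deficient Jacobians but uses bounds on the noise, and [15] studies global solutions of suitably relaxed sample problems. Closest in spirit is Zeng's rank-$r$ Newton method [19], which solves singular equations with inexact data locally once the rank $r$ is supplied.

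We also use the rank in place of the noise level, but we do not need to know it. Let $p=\min\{m,n\}$, and let $\mathcal R\subseteq\{0,\ldots,p\}$ be the set of ranks regarded as possible. The choice $\mathcal R=\{0,\ldots,p\}$ needs no prior information. At stage $t$ our method takes an approximate stationary point of $\phi_{N_t}(\cdot;\mu_t)$, for instance one produced by the algorithm of [14]. It then lowers the penalty parameter and records one candidate for each $r\in\mathcal R$. We prove the following.

a) Suppose that $N_t\to\infty$, the iterates are bounded, and all their accumulation points that are stationary for $\theta$ are EB points with rank in $\mathcal R$. Then a.s. one of the candidates has a bounded multiplier and a KKT residual $O(\delta_t+1/\mu_t)$, where $\delta_t$ is the actual sampling error (Theorem 1). For $\mathcal R=\{m\}$ the parameter is never lowered, and the guarantee of [14] is recovered.

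b) A modification is needed. Without it, the algorithm of [14] can fail to have a KKT accumulation point although every point is an EB point (Theorem 2).

c) No method of any kind succeeds for all integrable distributions with fewer than $|\mathcal R|$ candidates. On a family of linearly constrained problems, the best worst-case limiting probability of success of a single output is exactly $1/|\mathcal R|$ (Theorem 3).

d) If (3) is relaxed to a Hölder error bound with any exponent below one, no fixed number of candidates suffices to locate the solution, even for $m=n=1$ (Theorem 4).

The obstruction in c) is related to Bakushinskii's veto on regularization without a noise level [4], which can be circumvented by repeated measurements of finite variance [10]. Our proof uses the contamination idea of Bahadur and Savage [3] and a category argument in the spirit of Dembo and Peres [8]. The latter studied when two hypotheses about a mean can be told apart with finitely many errors. To our knowledge, the sweep, its guarantee and the exact number of candidates are new.

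Section 2 describes the method and Section 3 proves its convergence. Statements b)–d) are proved in Section 4, and Section 5 concludes.

## 2 The Algorithm

Let $\sigma_1(A)\ge\cdots\ge\sigma_p(A)$ be the singular values of an $m\times n$ matrix $A$, and set $\sigma_0(A):=1$. We will use the inequality $|\sigma_r(A)-\sigma_r(A')|\le\|A-A'\|$. The penalty parameters are $\mu_j=\mu_0\rho^j$. Algorithm 1 is the outer scheme and Algorithm 2 is its line search routine.

**Algorithm 1**

**Step 0** Input: $\mu_0>0$, $\rho>1$, $c>0$ and a nonempty set $\mathcal R\subseteq\{0,\ldots,p\}$. Set $t=0$.

**Step 1** Set $j=t$ and $\mathcal Q=\mathcal R$. Choose a sample size $N_t$ and a point $y_{t,j}$ such that

$$\|\nabla\phi_{N_t}(y_{t,j};\mu_j)\|\le c/\mu_j. \tag{4}$$

**Step 2** Set $\hat A=\nabla h_{N_t}(y_{t,j})$ and $\lambda=2\mu_jh_{N_t}(y_{t,j})$. For each $r\in\mathcal Q$, if $j=0$ or

$$\sigma_r(\hat A)\|\lambda\|\le2\|\hat A^T\lambda\|+1, \tag{5}$$

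record $(z_t^r,\lambda_t^r)=(y_{t,j},\lambda)$ and delete $r$ from $\mathcal Q$.

**Step 3** If $\mathcal Q\ne\emptyset$, compute $y_{t,j-1}$ by Algorithm 2 with input $(y_{t,j},N_t,\mu_{j-1})$, decrease $j$ by one and go to Step 2.

**Step 4** Increase $t$ by one and go to Step 1.

**Algorithm 2**

**Step 0** Input: $(x_0,N,\mu)$. The constants $\beta,\eta\in(0,1)$ and $0<c_1\le c_2$ are fixed. Set $k=0$.

**Step 1** Set $g_k=\nabla\phi_N(x_k;\mu)$. If $\|g_k\|\le c/\mu$, return $x_k$.

**Step 2** Choose $d_k$ such that

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|. \tag{6}$$

**Step 3** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ such that

$$\alpha\|d_k\|\le\mu^{-1/2},\qquad \phi_N(x_k+\alpha d_k;\mu)\le\phi_N(x_k;\mu)+\eta\alpha g_k^Td_k. \tag{7}$$

Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

Every computed point $y_{t,j}$ satisfies (4). We call $y_{t,t}$ the *anchor* of stage $t$, and Steps 2–3 of Algorithm 1 the *sweep*. The sample sizes may depend on the data in any way and need not be monotone. We only require $N_t\to\infty$, with no relation between $N_t$ and $\mu_t$.

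The anchors can be computed by Algorithm 2. They can also be taken from the adaptive algorithm of [14], run without change. That algorithm uses directions satisfying (6) and multiplies its penalty parameter $\mu$ by $\rho$ when $-g_k^Td_k\le1/\mu^2$. The iterates at which this happens satisfy (4) with $c=c_1^{-1/2}$. Under the assumptions of [14, Theorem 3], the sample size tends to infinity and a.s. there are infinitely many such iterates, unless $g_k$ and $h_{N_k}(x_k)$ vanish together infinitely often [14, Theorems 1–2]. In that exceptional case, the proof of [14, Theorem 3] gives a KKT accumulation point without any constraint qualification.

Test (5) asks whether the multiplier has the size one would expect if the rank were $r$. A multiplier that enforces spurious constraints is large in directions where $\hat A^T$ is small, and the test rejects it. For $r=m\le n$ the test always holds, so $z_t^m$ is the anchor. The bound on the step length in (7) prevents the sweep from jumping between parts of $F$ with different ranks.

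The *run* is the sequence of all anchors and all iterates of the sweeps, in the order of computation. The anchor $y_{t,t}$ has *level* $t$, and the iterates of the call that produces $y_{t,j}$, $j<t$, have level $j$. We say that the run is *bounded* if Step 1 of Algorithm 1 is completed whenever it is reached and this sequence is bounded.

## 3 Convergence analysis

Probability enters this section only through the uniform law of large numbers. For an i.i.d. sample, the following lemma is given by [17, Theorems 7.48 and 7.52]. For an ergodic sample, it follows from the pointwise ergodic theorem in the separable Banach space of continuous functions on a closed ball [13, Section 4.2].

**Lemma 1** *Under Assumptions 1–2, $h$ is continuously differentiable and, a.s., for every compact set $S$,*

$$\delta_N(S):=\max_{x\in S}\big(\|h_N(x)-h(x)\|+\|\nabla h_N(x)-\nabla h(x)\|\big)\to0. \tag{8}$$

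For the rest of this section we fix a sample path on which (8) holds. Then also $\theta_N\to\theta$ and $\nabla\theta_N\to\nabla\theta$ uniformly on compact sets. All constants may depend on the path.

The next lemma shows that a bounded run completes every stage, and that a sweep loses little feasibility while the penalty parameter is large.

**Lemma 2** *Let Assumption 1 hold.*

*a) Algorithm 2 terminates if its iterates are bounded.*

*b) Suppose that $x$ is reached from $w$ by consecutive calls of Algorithm 2 with the same $N$ and with parameters $\mu_i,\mu_{i-1},\ldots,\mu_j$, the last call possibly unfinished. Then $f(x)\le\phi_N(w;\mu_i)$. If all iterates from $w$ to $x$ lie in a compact set $S$, then*

$$\theta_N(x)\le\theta_N(w)+\frac{D_S}{\mu_j},\qquad D_S:=\frac{\rho}{\rho-1}\Big(\max_Sf-\min_Sf\Big). \tag{9}$$

*Proof* a) Suppose that there are infinitely many iterates and that they are bounded. By (6), the directions are bounded and $-g_k^Td_k\ge c_1c^2/\mu^2$. The gradient of $\phi_N(\cdot;\mu)$ is uniformly continuous on bounded sets. Hence there is $\bar\alpha\in(0,1]$ such that (7) holds for all $k$ and all $\alpha\le\bar\alpha$. Thus $\alpha_k\ge\beta\bar\alpha$, and each iteration reduces $\phi_N(\cdot;\mu)$ by at least a fixed positive amount. This is impossible on a bounded set.

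b) Neither a line search step nor a reduction of $\mu$ increases the penalty value, which gives the first claim. During the call with parameter $\mu_l$, the function $\theta_N+f/\mu_l$ does not increase. So $\theta_N$ grows by at most $(\max_Sf-\min_Sf)/\mu_l$ during that call. Summation over $l\ge j$ gives (9). □

As in [14], the main theorem assumes boundedness. The following lemma gives a sufficient condition. It also covers bounded anchors supplied by another method, since one can take $w_t=y_{t,t}$.

**Lemma 3** *Let Assumptions 1–2 hold, let $N_t\to\infty$, and suppose that $f(x)\to\infty$ and $\theta(x)\to\infty$ as $\|x\|\to\infty$. If the anchors are computed by Algorithm 2 with inputs $(w_t,N_t,\mu_t)$, where $\{w_t\}$ is bounded, then the run is bounded.*

*Proof* Since $f$ is coercive, Lemma 2 shows that every call terminates, so each stage is finite. In this proof, the iterates leading from $w_t$ to the anchor are counted as points of level $t$.

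Let $a=\sup_t\theta(w_t)+3$, and let $S$ be the compact set of points within distance $\mu_0^{-1/2}$ of $\{\theta\le a\}$. Choose $j_1$ with $D_S/\mu_{j_1}\le1$. Consider any $t\ge j_1$ so large that $|\theta_{N_t}-\theta|\le1$ on $S$.

Let $x$ be a point of level at least $j_1$ whose predecessors in stage $t$ all satisfy $\theta\le a$. Then $x\in S$ by (7), and (9) gives

$$\theta(x)\le\theta_{N_t}(x)+1\le\theta_{N_t}(w_t)+2\le a.$$

By induction, all points of level at least $j_1$ satisfy $\theta\le a$. Any remaining point $x$ of the stage satisfies

$$f(x)\le\phi_{N_t}(y_{t,j_1};\mu_{j_1})\le\max_Sf+\mu_{j_1}(a+1).$$

Both bounds are independent of $t$, and the claim follows. □

We next need two consequences of the error bound. Closely related statements for smoother functions appear in [2,16]. We give a proof because we have only $C^1$ data and need the explicit constant in (10).

**Lemma 4** *Let $h$ be continuously differentiable, let $\bar x$ be an EB point, and let $r=\operatorname{rank}\nabla h(\bar x)$. Then $\nabla h$ has rank $r$ at all feasible points near $\bar x$. Moreover, all $x$ near $\bar x$ satisfy*

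$$\|\nabla^Th(x)h(x)\|\ge\tfrac34\,\sigma_r(\nabla h(x))\,\|h(x)\|. \tag{10}$$

*Proof* Let $x\in F$ lie in an open set on which (3) holds, and put $B=\nabla h(x)$. Let $\sigma>0$ be a singular value of $B$, with unit vectors $u,v$ such that $Bv=\sigma u$ and $B^Tu=\sigma v$. For $s>0$, let $w_s$ be a point of $F$ nearest to $x+sv$. Then $\|w_s-x\|\le2s$, so

$$0=u^T(h(w_s)-h(x))=\sigma v^T(w_s-x)+o(s).$$

It follows that

$$\operatorname{dist}(x+sv,F)\ge v^T(x+sv-w_s)=s+o(s).$$

On the other hand, $\|h(x+sv)\|=\sigma s+o(s)$. Hence (3) gives $\sigma\ge1/\kappa$. At feasible points near $\bar x$, the singular values therefore avoid the interval $(0,1/\kappa)$. Their continuity proves the first claim.

Now put $A=\nabla h(\bar x)$, let $x\to\bar x$, and let $w$ be a point of $F$ nearest to $x$. Then $w\to\bar x$. By continuous differentiability and (3),

$$h(x)=A(x-w)+e,\qquad\|e\|\le o(1)\|x-w\|\le o(1)\|h(x)\|.$$

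If $r=0$, this forces $h=0$ near $\bar x$, and (10) holds. If $r\ge1$, we use $\|A^Tu\|\ge\sigma_r(A)\|u\|$ for $u$ in the range of $A$ and obtain

$$\|\nabla^Th(x)h(x)\|\ge(\sigma_r(A)-o(1))\|h(x)\|.$$

Since $\sigma_r(\nabla h(x))\to\sigma_r(A)>0$, this implies (10). □

The following assumption takes the place of LICQ.

**Assumption 3** *Every accumulation point of the run that is stationary for $\theta$ is an EB point.*

We now show that a single rank governs all the high levels of a sweep.

**Lemma 5** *Let Assumptions 1–2 hold, let $N_t\to\infty$ and let the run be bounded. Then every accumulation point of the anchors is stationary for $\theta$. If Assumption 3 also holds, there are $j_0\ge1$, $\underline\sigma>0$ and integers $r_t$ such that, for all large $t$:*

*a) $r_t$ is the rank of $\nabla h$ at some accumulation point of the anchors;*

*b) every point $x$ of stage $t$ with level at least $j_0$ satisfies $\sigma_{r_t}(\nabla h(x))\ge\underline\sigma$ and (10) with $r=r_t$.*

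*Proof* Let $S$ be a compact set containing the run, and let $G=\max_S\|\nabla f\|$. By (4),

$$\|\nabla\theta_{N_t}(y_{t,t})\|\le(G+c/\mu_t)/\mu_t\to0.$$

Together with (8), this proves the first claim. Under Assumption 3 the accumulation points of the anchors are therefore feasible, and $\theta(y_{t,t})\to0$.

Let $\Lambda$ be the set of feasible accumulation points of the run. It is nonempty and compact, and it consists of EB points. Let $\Lambda_r$ be the part of $\Lambda$ on which $\nabla h$ has rank $r$, and discard the empty parts. By Lemma 4, these finitely many sets are relatively open in $\Lambda$. As they partition $\Lambda$, they are also compact. Put

$$U_r=\{x:\operatorname{dist}(x,\Lambda_r)\le d\}.$$

By compactness and Lemma 4, we can choose $d>0$ and $\underline\sigma>0$ so that distinct sets $U_r$ are more than $d$ apart, and both (10) and $\sigma_r(\nabla h)\ge\underline\sigma$ hold on $U_r$.

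Consider any sequence of points of the run whose levels tend to infinity. Their stages tend to infinity as well. By (8), (9) and $\theta(y_{t,t})\to0$, the function $\theta$ tends to zero along this sequence, so its accumulation points lie in $\Lambda$. Consequently, there is $j_0\ge1$ such that all points of level at least $j_0$ lie in $\bigcup_rU_r$.

Increase $j_0$ so that $\mu_{j_0}^{-1/2}\le d$. In a stage $t\ge j_0$, the points of level at least $j_0$ form an initial segment. By (7), consecutive points of this segment are at most $d$ apart. They therefore all lie in one set $U_{r_t}$, which proves b).

If $r_t=r$ infinitely often, the anchors have an accumulation point in $U_r\cap\Lambda=\Lambda_r$. For large $t$, only values that are taken infinitely often occur. This proves a). □

We can now prove the main result. Part a) is the guarantee of [14] in the present notation, and part b) is the improvement.

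**Theorem 1** *Let Assumptions 1–2 hold. The following is true for almost every sample path on which $N_t\to\infty$ and the run of Algorithm 1 is bounded.*

*a) Every accumulation point of the anchors is stationary for $\theta$, and it is a KKT point of (1) if it satisfies LICQ.*

*b) Suppose that Assumption 3 holds and that $\mathcal R$ contains the rank of $\nabla h$ at every accumulation point of the anchors, which is automatic for $\mathcal R=\{0,\ldots,p\}$. Let $S$ be a compact set containing the run, and let $\delta_t=\delta_{N_t}(S)$. Then there are indices $r_t\in\mathcal R$ and a constant $C$ such that, for all large $t$, the pair $(z_t,\lambda_t):=(z_t^{r_t},\lambda_t^{r_t})$ satisfies*

$$\|\lambda_t\|\le C,\qquad \|h(z_t)\|+\|\nabla f(z_t)+\nabla^Th(z_t)\lambda_t\|\le C\Big(\delta_t+\frac1{\mu_t}\Big). \tag{11}$$

*In particular, every accumulation point of $\{z_t\}$ is a KKT point of (1). If $\nabla h$ has the same rank $r$ at all accumulation points of the anchors, one can take $r_t=r$ for all $t$.*

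*Proof* Let $S$ be a compact set containing the run, and put $G=\max_S\|\nabla f\|$ and $L=1+\max_S\|\nabla h\|$. In the notation of Step 2 of Algorithm 1, condition (4) reads

$$\|\nabla f(y_{t,j})+\hat A^T\lambda\|\le c/\mu_j. \tag{12}$$

In particular, $\|\hat A^T\lambda\|\le G+c/\mu_0$.

a) Stationarity was shown in Lemma 5. Along a subsequence of anchors converging to a point that satisfies LICQ, $\sigma_m(\hat A)$ has a positive limit. Since $\sigma_m(\hat A)\|\lambda\|\le\|\hat A^T\lambda\|$, the multipliers are bounded. Passing to the limit along a further subsequence, in (12) and in $h_{N_t}(y_{t,t})=\lambda/(2\mu_t)$, gives the KKT conditions.

b) Take $j_0$, $\underline\sigma$ and $r_t$ from Lemma 5. Let $t\ge j_0$ be so large that the conclusions of that lemma hold and

$$\delta_t\le\underline\sigma/6,\qquad 8L\mu_{j_0}\delta_t\le1.$$

Write $r=r_t$. Then $r\in\mathcal R$. We first show that $r$ is accepted before the penalty parameter falls much below $1/\delta_t$.

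Let $y=y_{t,j}$ be a computed point with $j\ge j_0$, and put

$$A=\nabla h(y),\qquad\sigma=\sigma_r(A),\qquad\tilde\lambda=2\mu_jh(y).$$

Then $\underline\sigma\le\sigma\le L$, $\|\hat A-A\|\le\delta_t$ and $\|\lambda-\tilde\lambda\|\le2\mu_j\delta_t$. Using (10), we get

$$\begin{aligned}
\|\hat A^T\lambda\|&\ge\|A^T\tilde\lambda\|-2L\mu_j\delta_t-\delta_t\|\lambda\|\\
&\ge\tfrac34\sigma\|\tilde\lambda\|-2L\mu_j\delta_t-\delta_t\|\lambda\|\\
&\ge\big(\tfrac34\sigma-\delta_t\big)\|\lambda\|-4L\mu_j\delta_t .
\end{aligned}$$

Since $\delta_t\le\sigma/6$, we have $\frac34\sigma-\delta_t\ge\frac12(\sigma+\delta_t)\ge\frac12\sigma_r(\hat A)$. Therefore

$$\sigma_r(\hat A)\|\lambda\|\le2\|\hat A^T\lambda\|+8L\mu_j\delta_t. \tag{13}$$

Let $j_t$ be the largest $j\le t$ with $8L\mu_j\delta_t\le1$. Then $j_t\ge j_0$. Either $j_t=t$ or $8L\rho\mu_{j_t}\delta_t>1$, so

$$1/\mu_{j_t}\le1/\mu_t+8L\rho\,\delta_t. \tag{14}$$

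If $r$ is not deleted from $\mathcal Q$ above level $j_t$, the sweep reaches level $j_t$, and there (13) implies (5). Hence $(z_t,\lambda_t)$ is recorded at some level $j\ge j_t\ge1$, and (5) holds at that level.

This level may be much higher than $j_t$, but the test itself controls the multiplier. Indeed, Lemma 5 b) gives $\sigma_r(\hat A)\ge5\underline\sigma/6$ at $z_t$, so (5) yields

$$\|\lambda_t\|\le B:=\frac{6\,(2G+2c/\mu_0+1)}{5\underline\sigma}.$$

From $h_{N_t}(z_t)=\lambda_t/(2\mu_j)$ and (12) we now obtain

$$\|h(z_t)\|\le\delta_t+\frac{B}{2\mu_j},\qquad \|\nabla f(z_t)+\nabla^Th(z_t)\lambda_t\|\le\frac c{\mu_j}+B\delta_t.$$

Together with $\mu_j\ge\mu_{j_t}$ and (14), this proves (11).

The residual bound in (11) tends to zero and the multipliers are bounded, so every accumulation point of $\{z_t\}$ is a KKT point. The last claim follows from Lemma 5 a). □

*Remark 1* Suppose that $F$ is connected and that every stationary point of $\theta$ is an EB point. By Lemma 4 the rank is constant on $F$, so one fixed sequence $\{z_t^r\}$ satisfies (11). If this rank is known, we take $\mathcal R=\{r\}$ and the method has a single output. Under the conditions of Lemma 3, no hypothesis on the iterates remains.

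*Remark 2* The method does not use $\delta_t$, yet (11) inherits any rate that the sample has. For example, let $H(x,\xi)=\sum_{i=1}^q\xi^iH_i(x)$, where $\xi^i$ are the coordinates of $\xi$ and $H_i\in C^1$. Then $\delta_t$ is at most a constant times the error of the sample mean of $\xi$. Let the sample be i.i.d. and let $\mu_t\ge\sqrt{N_t}$. If $\xi$ has finite variance, the law of the iterated logarithm gives a residual $O(\sqrt{\log\log N_t/N_t})$ a.s. If $\xi$ has a moment of order $s\in(1,2)$, the Marcinkiewicz–Zygmund law gives $o(N_t^{1/s-1})$ a.s. The algorithm is the same in all these cases.

## 4 Sharpness of the result

We first show that LICQ cannot simply be replaced by the error bound in [14, Theorem 3]. In the next theorem and its proof only, $N_k$ and $\mu_k$ denote the sample size and the penalty parameter at iteration $k$ of [14, Algorithms 1–2].

That method takes Armijo backtracking steps, sets $dm_k=-\alpha_kg_k^Td_k$, and uses an error measure $e(x;N)$ chosen by the user. Unless $g_k$ and $h_{N_k}(x_k)$ both vanish, its updates have the following properties.

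- **R1** If $dm_k\le\alpha_k/\mu_k^2$, then $\mu_{k+1}=\rho\mu_k$. Otherwise $\mu_{k+1}=\mu_k$.
- **R2** Let $M=N_{k+1}-1$. If $M\ge N_k$, then $dm_k<e(x_k;M)$. If $M>N_k$, then also $\|h_M(x_k)\|<e(x_k;M)$.

**Theorem 2** *Let $n=m=1$, $f(x)=(x-1)^2$ and $H(x,\xi)=\xi x$, with an i.i.d. standard normal sample. Every point is an EB point, and $x=1$ is the only KKT point. Run the algorithm of [14] with the admissible choices $x_0=0$, $\mu_0=1$, $\rho=2$, $\beta=\eta=1/2$, $d_k=-g_k$ and $e(x;N)=8^{-N}$. Then a.s. its iterates are bounded and have no KKT accumulation point.*

*Proof* The statements about the problem hold because $h\equiv0$. Let $s_N=|\xi_1+\cdots+\xi_N|/N$. The probability that $s_N\le N^{-2}$ is at most $N^{-3/2}$. By the Borel–Cantelli lemma and the law of large numbers, a.s. there are $b,B>0$ such that $s_N\ge bN^{-2}$ and $1+s_N^2\le B$ for all $N$.

Put $a_k=\mu_ks_{N_k}^2$, so that $1+a_k\le B\mu_k$. The penalty function is $(x-1)^2+a_kx^2$, and $g_k=2(1+a_k)x_k-2$. Thus $g_k$ and $h_{N_k}(x_k)$ never vanish together. For $g_k\neq0$, the Armijo condition is equivalent to $\alpha\le1/(2(1+a_k))$. Hence in every iteration $\alpha_k\ge1/(4B\mu_k)$, and $x_{k+1}$ lies between $x_k$ and $1/(1+a_k)$.

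We show by induction that

$$\mu_k\ge\varepsilon2^{N_k},\qquad\varepsilon:=\min\{2^{-N_0},(32B)^{-1/3},b/(4B)\}.$$

Only iterations with $M=N_{k+1}-1\ge N_k$ need attention. There are three cases.

1) The penalty parameter is not increased. Then R1 and R2 give $8^{-M}>dm_k>1/(4B\mu_k^3)$, so $\mu_k\ge\varepsilon2^{M+1}$.

2) It is increased and $M=N_k$. Then $\mu_{k+1}=2\mu_k\ge\varepsilon2^{M+1}$.

3) It is increased and $M>N_k$. Then $|g_k|\le1$ by R1, so $x_k\ge1/(2B\mu_k)$. By R2, $8^{-M}>s_Mx_k\ge b/(2BM^2\mu_k)$. Since $4^M\ge M^2$, again $\mu_k\ge\varepsilon2^{M+1}$.

It follows that $a_k\ge a:=\varepsilon b^2\inf_{N\ge1}2^NN^{-4}>0$ for all $k$. All iterates therefore lie in $[0,1/(1+a)]$. □

We turn to lower bounds for arbitrary methods. From now on the sample is i.i.d. with an unknown law $P$ in the set $\mathcal P$ of Borel probability measures on $\mathbb R^q$ with finite first moment. We say that $P$ has *type* $r$ if the first $r$ coordinates of its mean are positive and the others are zero.

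A *method* knows $f$ and $H$. It may use an auxiliary random element $U$ that is independent of the sample and whose law does not depend on $P$. It produces its $t$-th output $z_t\in\mathbb R^n$ after reading $\tau_t$ sample points. Formally, for every $N$ and every Borel set $B$, the event $\{\tau_t\le N,\ z_t\in B\}$ belongs to the $\sigma$-algebra generated by $U,\xi_1,\ldots,\xi_N$. We require $\tau_t<\infty$ a.s. for every law in the family under consideration. There is no limit on computation.

**Lemma 6** *Let $\mathcal R\subseteq\{0,\ldots,q\}$ be nonempty, and let $B_r\subseteq\mathbb R^n$, $r\in\mathcal R$, be pairwise disjoint Borel sets. Suppose that a method satisfies*

$$\liminf_{t\to\infty}\ \Pr\nolimits_P(z_t\in B_r)>\gamma$$

*for every $r\in\mathcal R$ and every $P\in\mathcal P$ of type $r$. Then $\gamma\le1/|\mathcal R|$.*

*Proof* Equip $\mathcal P$ with the metric

$$\varrho(P,Q)=\int(1+\|v\|)\,|P-Q|(dv).$$

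This space is complete, and the mean is a 1-Lipschitz function on it. Open sets and balls refer to $\varrho$. Define

$$C_{r,T}=\{P\in\mathcal P:\ \Pr\nolimits_P(\tau_t<\infty,\ z_t\notin B_r)\le1-\gamma\ \text{ for all }t\ge T\}.$$

For fixed $N$, the probability $\Pr_P(\tau_t\le N,\ z_t\notin B_r)$ is continuous in $P$ with respect to total variation. Taking the supremum over $N$ shows that $C_{r,T}$ is closed in $\mathcal P$ under total variation convergence. In particular, it is $\varrho$-closed. By hypothesis, each law of type $r\in\mathcal R$ belongs to $C_{r,T}$ for some $T$.

*Claim.* If an open set $V$ contains a law of type $r\in\mathcal R$, then for some $T$ there is an open set $V'\subseteq V\cap C_{r,T}$ that also contains a law of type $r$.

Let $a$ be the mean of the given law, and let $\mathcal P_a$ be the closed set of laws with mean $a$. The nonempty relatively open set $V\cap\mathcal P_a$ is covered by the closed sets $C_{r,T}$. By Baire's theorem there are $T$, $P\in\mathcal P_a$ and $\varepsilon>0$ such that the open ball of radius $2\varepsilon$ about $P$ lies in $V$, and its intersection with $\mathcal P_a$ lies in $C_{r,T}$.

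Let $V'$ be the open ball of radius $\varepsilon$ about $P$. Take $Q\in V'$ and write its mean as $a-b$, so that $\|b\|<\varepsilon$. With $\Delta_v$ denoting the unit mass at $v$, set

$$Q_k=\Big(1-\frac1k\Big)Q+\frac1k\,\Delta_{a-b+kb}.$$

Then $Q_k\in\mathcal P_a$ and $\limsup_k\varrho(Q_k,Q)\le\|b\|<\varepsilon$. Hence $Q_k\in C_{r,T}$ for large $k$. Since $Q_k\to Q$ in total variation, $Q\in C_{r,T}$. This proves the claim.

An open set that contains a law $P$ of type $r$ also contains a law of any type $r'>r$. One can take $(1-s)P+s\Delta_v$ with small $s>0$, where $v$ consists of $r'$ ones followed by zeros.

Starting from $V=\mathcal P$, we can thus apply the claim to the elements of $\mathcal R$ in increasing order, with nested open sets. We obtain an index $T$ and a law $P$ of type $\max\mathcal R$ that belongs to $C_{r,T}$ for all $r\in\mathcal R$. Under this law $\tau_T$ is a.s. finite, so $\Pr_P(z_T\in B_r)\ge\gamma$ for every $r\in\mathcal R$. These events are disjoint, and hence $\gamma|\mathcal R|\le1$. □

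Now fix $m$, $n$ and a nonempty set $\mathcal R\subseteq\{0,\ldots,p\}$. Let $q=p$ and consider

$$f(x)=\sum_{i=1}^n(x^i-1)^2,\qquad H(x,\xi)=(\xi^1x^1,\ldots,\xi^px^p,0,\ldots,0)^T. \tag{15}$$

Let $\mathcal P(\mathcal R)$ be the set of laws whose type belongs to $\mathcal R$. For a law $P$ of type $r$, Assumptions 1–2 hold, $h$ is linear of rank $r$, and every stationary point of $\theta$ is an EB point. The only KKT point $x^*(P)$ consists of $r$ zeros followed by ones.

**Theorem 3** *For the problems (15),*

$$\max_{\text{methods}}\ \inf_{P\in\mathcal P(\mathcal R)}\ \liminf_{t\to\infty}\ \Pr\nolimits_P\big(\|z_t-x^*(P)\|<\tfrac12\big)=\frac1{|\mathcal R|}. \tag{16}$$

*Suppose that a method returns $\ell$ candidates at each stage, and that the distance from $x^*(P)$ to the nearest candidate tends to zero in probability for every $P\in\mathcal P(\mathcal R)$. Then $\ell\ge|\mathcal R|$. Algorithm 1 achieves this convergence almost surely with $\ell=|\mathcal R|$.*

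*Proof* KKT points that correspond to different types are at distance at least one. Lemma 6, applied to the open balls of radius $1/2$ about them, gives the upper bound in (16).

Run Algorithm 1 with $N_t=t+1$ and $d_k=-g_k$, computing each anchor by Algorithm 2 from the origin. By Lemma 2 b), all iterates satisfy $f(x)\le\phi_{N_t}(0;\mu_t)=n$, so the run is bounded. If $P$ has type $r$, Theorem 1 gives $z_t^r\to x^*(P)$ a.s. Selecting one of the $|\mathcal R|$ candidates uniformly at random therefore attains the value in (16).

The same random selection, applied to any convergent list of length $\ell$, has lower limiting success probability at least $1/\ell$. Thus (16) implies $\ell\ge|\mathcal R|$. □

In particular, when $|\mathcal R|>1$, no rule can identify the successful index in Theorem 1 for all integrable distributions. Our last result shows that lists of bounded length depend on the exponent one in (3).

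**Theorem 4** *Let $s>1$ and $\ell\in\mathbb N$. Put $n=m=1$, $q=\ell+1$ and*

$$f(x)=x^2,\qquad H(x,\xi)=\sum_{i=1}^q\xi^i\max\{i-x,0\}^s.$$

*For every law of type $r\in\{1,\ldots,q\}$, Assumptions 1–2 hold, problem (1) has a unique solution, and there is $\kappa$ such that $\operatorname{dist}(x,F)\le\kappa|h(x)|^{1/s}$ for all $x$. No method with $\ell$ candidates approaches the solution in probability for all these laws.*

*Proof* The function $H(\cdot,\xi)$ is $C^1$ because $s>1$, and domination follows from the integrability of $\xi$. If the law has type $r$ and mean $a$, then $F=[r,\infty)$ and $h(x)\ge a^r\operatorname{dist}(x,F)^s$, where $a^r>0$ is the $r$-th coordinate of $a$. The solution is $x=r$.

A uniformly selected member of a convergent list of length $\ell$ would lie in $B_r=(r-\frac12,r+\frac12)$ with lower limiting probability at least $1/\ell>1/q$. This contradicts Lemma 6. □

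## 5 Conclusions

The full rank condition in [14] can be replaced by a local error bound with no additional assumption on the noise, provided that the penalty method is followed by a sweep over smaller penalty parameters. For bounded runs that satisfy Assumption 3 and have $N_t\to\infty$, one of at most $\min\{m,n\}+1$ candidates a.s. approaches the KKT set. Its residual is of the order of the sampling error plus $1/\mu_t$.

Under integrability alone, one candidate for each possible rank is both sufficient and necessary. A single sequence is enough under LICQ because LICQ specifies the rank, and any other known rank serves equally well under the error bound.

The results are asymptotic. We have not bounded the number of function evaluations spent in the sweeps or tested them numerically, and we do not improve the evaluation complexity bounds obtained under stronger assumptions in [1,6,7]. The optimal number of candidates in the presence of inequality constraints remains open.
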